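# Optimal Atomic Approximation of Limit Spectra of Sample Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the limit $p/n\to\gamma$, the eigenvalue density of a sample covariance matrix is determined by the population spectral distribution (PSD). Numerical methods usually represent the PSD by finitely many point masses. We ask how well $J$ point masses can reproduce, in the uniform norm, the limit density of an arbitrary PSD on $[1,\kappa]$.

The worst-case error has a phase transition at the Baik–Ben Arous–Péché threshold $\kappa=1+\sqrt\gamma$. Below the threshold it has exact order $J^{-1}e^{-2\mu(r)J}$, where $r=(\kappa-1)/\sqrt\gamma$ and $\mu$ is the modulus of the Grötzsch ring. At the threshold it is $\exp(-2\pi\sqrt J+O(\log J))$. Above the threshold it has order $1/J$, with a coefficient that we determine up to an absolute factor. All three rates are attained by rational Gauss quadrature.

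## 1 Introduction

The eigenvalues of a large sample covariance matrix follow a predictable law. Let the $n\times p$ data matrix have independent rows $\Sigma^{1/2}y_i$, where $y_i$ has iid standardized entries. Suppose that $p/n\to\gamma$ and that the eigenvalue distribution of $\Sigma$ tends to a PSD $H$. Then the sample eigenvalues have a limit empirical spectral distribution (ESD), with a density $f_H$ on $(0,\infty)$ [19, 22, 23].

Most numerical work with the map $H\mapsto f_H$ uses atomic PSDs. Dobriban's Spectrode [9] computes $f_H$ from a differential equation with one term for each atom. Its guarantee of uniform accuracy is stated for atomic $H$, and the general case is left open in [9, Section 3.4]. Spectrum estimators also search over atomic PSDs [10, 17].

This raises a question that does not seem to have been studied. *How many atoms are needed to reproduce the limit density of an arbitrary population to a given uniform accuracy?*

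For Gaussian location mixtures with bounded mixing distributions, the analogous error always decays faster than exponentially [18]. For limit spectra we find three different rates. They are separated by the threshold of Baik, Ben Arous and Péché (BBP), at which a single population spike begins to produce an outlier [2, 3].

### 1.1 Two examples

First, consider all PSDs on $[1,3/2]$. Our results give the following worst-case errors for the best approximation with $J$ atoms.

| Aspect ratio | Worst-case error as $J\to\infty$ |
|---|---|
| $\gamma=1/2$ | of order $J^{-1}e^{-\pi J}$ |
| $\gamma=1/4$ | $\exp(-2\pi\sqrt J+O(\log J))$ |
| $\gamma=1/9$ | between $0.03/J$ and $10/J$ |

The class of populations is the same in all three rows. Only the number of samples per dimension changes.

Second, place almost all the mass at $1$, and add $J+1$ atoms with spacing of order $J^{-1}$ and masses of order $J^{-2}$. This is a faint version of the comb model in [9]. If the comb lies beyond $1+\sqrt\gamma$, each tooth can produce its own cluster, of height of order $1/J$. We show that no PSD with $J$ atoms can follow all these clusters.

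### 1.2 Highlights

1. **The PSD needs no regularity.** The bounds are uniform over all $H$ on $[1,\kappa]$, and over all $x$, including edges and cusps of the ESD.
2. **The exponents are exact.** Below the threshold, the polynomial prefactor is also exact.
3. **The lower bounds allow any atoms.** They hold for arbitrary weights and locations in $(0,\infty)$, whereas our approximations use only atoms in $[1,\kappa]$.

### 1.3 Properties of the best approximation

#### 1.3.1 Background

Fix $\kappa>1$ and $\gamma>0$. As in [9], we take $\gamma\ne1$, so that the densities are bounded. Let $\mathcal P$ be the set of probability measures on $[1,\kappa]$. Every PSD with condition number at most $\kappa$ belongs to $\mathcal P$ after rescaling. Let $\mathcal A_J$ be the set of probability measures on $(0,\infty)$ supported on at most $J$ points. Define
$$E_J=\sup_{H\in\mathcal P}\ \inf_{\tilde H\in\mathcal A_J}\|f_H-f_{\tilde H}\|_\infty,\qquad r=\frac{\kappa-1}{\sqrt\gamma}.$$
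The BBP threshold is $r=1$.

For $0<k<1$, the unit disc slit along $[0,k]$ is conformally equivalent to an annulus $\{e^{-\mu(k)}<|\zeta|<1\}$. In terms of the complete elliptic integral $K$,
$$\mu(k)=\frac\pi2\,\frac{K(\sqrt{1-k^2})}{K(k)}.$$
For example, $\mu(1/\sqrt2)=\pi/2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\gamma$ and $\kappa$.

#### 1.3.2 The three rates

**Theorem 1.1.**

1. *If $r<1$, then for all large $J$,*
$$cJ^{-1}e^{-2\mu(r)J}\le E_J\le CJ^{-1}e^{-2\mu(r)J}.$$
2. *If $r=1$, then for all large $J$,*
$$cJ^{-1}e^{-2\pi\sqrt J}\le E_J\le Ce^{-2\pi\sqrt J}.$$
3. *If $r>1$, put $\Delta=\frac1{1+\sqrt\gamma}-\frac1\kappa$. Then*
$$\frac{\Delta}{2\pi^2\gamma}\le\liminf_{J\to\infty}JE_J\le\limsup_{J\to\infty}JE_J\le\frac{13\Delta}{\gamma}.$$

We do not determine the power of $J$ in claim 2, or whether $JE_J$ converges in claim 3.

Claims 1 and 2 are proved in Theorems 2.6 and 2.8, and claim 3 in Theorems 2.10 and 2.11. Section 3 gives applications, and Section 4 discusses earlier work.

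## 2 Theoretical Results

### 2.1 Background

Let $H$ be a PSD with compact support in $(0,\infty)$, and write $f=f_H$. The density $f$ is continuous and has mass $\min(1,1/\gamma)$. The companion Stieltjes transform is
$$v(z)=-\frac{(1-\gamma)_+}{z}+\gamma\int\frac{f(x)\,dx}{x-z},\qquad z\in\mathbb C^+.\tag{1}$$
If $H\in\mathcal P$, comparison with $\Sigma=I$ and $\Sigma=\kappa I$ shows that $f$ vanishes outside
$$X=[(1-\sqrt\gamma)^2,\ \kappa(1+\sqrt\gamma)^2].$$

We work with $u(z)=-1/v(z)$. Put $d\nu(t)=\gamma t^2\,dH(t)$ and
$$R(u)=u+\gamma\int\frac{ut\,dH(t)}{u-t}=u+\gamma\int t\,dH+\int\frac{d\nu(t)}{u-t},\qquad S(u)=\int\frac{d\nu(t)}{|u-t|^2}.$$
The Silverstein equation becomes $R(u(z))=z$. Note that
$$\operatorname{Im}R(u)=(1-S(u))\operatorname{Im}u,\qquad |R'(u)-1|\le S(u).\tag{2}$$

The following facts are known. Claim 2 is the parametrization in [5], applied to the measure $\nu/\nu(\mathbb R)$ and a semicircle law of variance $\nu(\mathbb R)$.

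**Lemma 2.1 (Silverstein and Choi [23]; Biane [5]).**

1. *For $z\in\mathbb C^+$, $u(z)$ is the only solution of $R(u)=z$ in $\mathbb C^+$. The function $u$ extends continuously to $\mathbb C^+\cup\mathbb R$, where $S(u(z))\le1$. For $x>0$, $\pi\gamma f(x)=\operatorname{Im}(-1/u(x))$.*
2. *The map $x\mapsto\operatorname{Re}u(x)$ is an increasing homeomorphism of $\mathbb R$, and*
$$\operatorname{Im}u(x)=\inf\{b\ge0:\ S(\operatorname{Re}u(x)+ib)\le1\}.$$

In particular, $S(u(x))=1$ whenever $u(x)$ is not real. If a real point $a$ lies off the support of $H$ and $S(a)\le1$, then $u(R(a))=a$.

The objects associated with a second PSD $\tilde H$ carry a tilde. We write
$$\delta(u)=R(u)-\tilde R(u)=\gamma u^2\int\frac{d(H-\tilde H)(t)}{u-t}.$$

### 2.2 Our approach

When $\tilde H$ is atomic, $\tilde R$ is rational. Our problem therefore resembles rational approximation of $R$ along the curve $x\mapsto u(x)$, except that the curve moves with the PSD. For $r<1$, all these curves stay away from $[1,\kappa]$. For $r=1$ they can approach one endpoint, and for $r>1$ they can approach a whole subinterval.

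We begin with four tools.

**Lemma 2.2 (Uniform regularity).** *For $H\in\mathcal P$ and $z\in\mathbb C^+\cup\mathbb R$,*
$$\frac{|z|}{1+\sqrt\gamma}\le|u(z)|,\qquad |u(z)-z|\le C.$$
*On each bounded set, $|u(z)-u(z')|\le C|z-z'|^{1/3}$, with a constant that also depends on the set but not on $H$.*

*Proof.* By continuity we may take $z,z'\in\mathbb C^+$. Since $S\le1$, the Cauchy–Schwarz inequality gives $|\gamma\int t(u-t)^{-1}dH|\le\sqrt\gamma$ and $|\int(u-t)^{-1}d\nu|\le\kappa\sqrt\gamma$. The first two bounds follow. With $u=u(z)$ and $u'=u(z')$,
$$\operatorname{Re}\frac{z-z'}{u-u'}=1-\frac{S(u)+S(u')}2+\frac12\int\frac{|u-\overline{u'}|^2\,d\nu(t)}{|u-t|^2|u'-t|^2}\ge c|u-u'|^2.\qquad\square$$

For $H\in\mathcal P$, define $\theta\in[0,1]$ by $\int t^{-1}dH=1-\theta+\theta/\kappa$, and put
$$D_\theta=\{u:\ (1-\theta)|1-u|^2+\theta|1-u/\kappa|^2<\gamma\}.$$
This set is an open disc, possibly empty. It contains the lens $L=D_0\cap D_1$.

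**Lemma 2.3 (An excluded disc).** *We have $S>1$ on $D_\theta$.*

*Proof.* By Jensen's inequality,
$$S(u)=\gamma\int|1-u/t|^{-2}dH\ge\gamma\Big/\int|1-u/t|^2dH.$$
The function $|1-u/t|^2$ is convex in $1/t$. Its integral is therefore at most $(1-\theta)|1-u|^2+\theta|1-u/\kappa|^2$. $\square$

The next lemma is the classical rational Gauss quadrature; see [14].

**Lemma 2.4 (Quadrature).** *Let $H\in\mathcal P$, and let $W$ be a real polynomial of degree at most $2J-1$ with no zero in $[1,\kappa]$. There is $\tilde H\in\mathcal P\cap\mathcal A_J$ such that*
$$\int\frac PW\,d(H-\tilde H)=0\quad\text{for all polynomials }P\text{ with }\deg P\le2J-1.$$
*The function $\delta$ vanishes at each zero of $W$, to at least the same order. If $g=P/W$ is as above, $u\notin[1,\kappa]$ and $g(u)\ne0,\infty$, then*
$$\delta(u)=\frac{\gamma u^2}{g(u)}\int\frac{g(t)}{u-t}\,d(H-\tilde H)(t).\tag{3}$$

*Proof.* If $H\in\mathcal A_J$, take $\tilde H=H$. Otherwise take the $J$-point Gauss rule for $dH/|W|$, and multiply its weights by the values of $|W|$ at the nodes. The choice $P=W$ shows that $\tilde H$ has mass one.

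If $u_0$ is a zero of $W$ of order at least $j$, then $(u_0-t)^{-j}$ has the form $P/W$. So does $t\mapsto(g(u)-g(t))/(u-t)$. These two facts give the remaining claims. $\square$

We use standard properties of $\mu$ [1, Chapter 5]. It is smooth, $\mu(k)+\log k$ decreases from $\log4$ to $0$, and $\mu(k)\mu(\sqrt{1-k^2})=\pi^2/4$. Hence
$$\frac{\pi^2}{2\log\frac{16}{1-k^2}}\le\mu(k)\le\frac{\pi^2}{2\log\frac1{1-k^2}}.\tag{4}$$

Let $D$ be a disc with real center, and let $I\subset D$ be a compact real interval. The *pseudo-hyperbolic diameter* of $I$ in $D$ is the number $k$ for which a real Möbius map sends $D$ to the unit disc and $I$ to $[0,k]$. A *Blaschke product for $D$* is a finite Blaschke product composed with this map. It has modulus at most one on $\overline D$ and at least one outside $D$. The following estimates are also classical.

**Lemma 2.5 (Blaschke products on an interval).**

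1. *For each $n\ge1$ there is a Blaschke product $B$ for $D$, of degree $n$ and with real coefficients, such that $\max_I|B|\le3e^{-n\mu(k)}$.*
2. *There is a probability measure $\omega$ on $I$ such that $\int|B|^2d\omega\ge e^{-2n\mu(k)}$ for every $n$ and every Blaschke product $B$ for $D$ of degree at most $n$.*

*Proof.* We may assume that $D$ is the unit disc and $I=[0,k]$. Put $\tau=e^{-\mu(k)}$. Let $\varphi$ map $D\setminus I$ conformally onto $\{\tau<|\zeta|<1\}$ and commute with conjugation.

The function $F=\varphi^n+(\tau^2/\varphi)^n$ has the same boundary value $2\operatorname{Re}\varphi^n$ on both sides of $I$, so it is analytic in $D$. On the unit circle it has winding number $n$ and modulus at least $1-\tau^{2n}$. Let $B$ be the real Blaschke product with the same zeros. The minimum principle gives $|F/B|\ge1-\tau^{2n}$. Thus on $I$,
$$|B|\le\min\Big(1,\frac{2\tau^n}{1-\tau^{2n}}\Big)\le3\tau^n.$$

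For claim 2, let $\omega$ be the Green equilibrium measure of $I$ in $D$. Its Green potential is $-\log|\varphi|\le\mu(k)$. Hence $\int\log|B|\,d\omega\ge-n\mu(k)$, and Jensen's inequality finishes the proof. $\square$

### 2.3 Upper bounds below and at the threshold

**Theorem 2.6 (Accuracy for $r\le1$).** *The upper bounds in claims 1 and 2 of Theorem 1.1 hold, with approximations in $\mathcal P\cap\mathcal A_J$.*

We prove this at the end of the section, after reducing it to the choice of one rational function.

Let $r\le1$. The lens $L$ meets the real line in $(\alpha,1+\sqrt\gamma)$, where
$$\alpha=\max\{1-\sqrt\gamma,\ \kappa(1-\sqrt\gamma)\}<1.$$
So $L$ contains the open disc $D_*$ with diameter $(\alpha,\kappa)$. For $u\notin D_*$ and $t\in[1,\kappa]$ we have $|u-t|\ge\min(\kappa-t,t-\alpha)$. With the triangle inequality, this gives
$$|u-1|\ge c,\qquad|u-t|\ge c(\kappa-t),\qquad|u-t|\ge c|u-\kappa|.\tag{5}$$

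We may assume that $H$ is not the point mass at $1$, so that $\theta>0$. Then $[1,\kappa]\subset D_\theta$. The function $S$ is strictly monotone on each side of $[1,\kappa]$. Hence $\{a\in\mathbb R:S(a)>1\}$ is an interval $(u_-,u_+)$, with
$$S(u_\pm)=1,\qquad u_-\le\alpha,\qquad u_+>\kappa,\qquad |u_\pm|\le C.$$
By Lemma 2.1, $f$ is positive exactly on $(R(u_-),R(u_+))$. Put
$$\rho=u_+-\kappa,\qquad M=\int\frac{1-1/t}{(u_+-t)^2}\,dH(t),\qquad V=D_\theta\cup\{|u-\kappa|<\rho\}.$$

**Lemma 2.7 (Reduction to a rational function).** *Let $B$ be a real rational function of degree at most $2J-6$, with no pole in $[1,\kappa]$ and with $|B|\ge1$ outside $V$. Then there is $\tilde H\in\mathcal P\cap\mathcal A_J$ such that*
$$\|f-\tilde f\|_\infty\le CM\max_{[1,\kappa]}|B|.$$

*Proof.* Let $W_0$ be the denominator of $B$. Apply Lemma 2.4 with
$$W(t)=t(t-u_+)^2(t-u_-)^2W_0(t).$$
The integrands defining $\theta$, $S(u_\pm)$, $R(u_\pm)$ and $M$ all have the form $P/W$. So $H$ and $\tilde H$ have the same $\theta$, $u_\pm$ and $M$, and their densities have the same support. Fix $x$ in the interior of this support, and write $u=u(x)$ and $\tilde u=\tilde u(x)=a+ib$.

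*Step 1: the position of $\tilde u$.* If $|\zeta-\kappa|<\rho$, then $|\zeta-t|<u_+-t$ for all $t\in[1,\kappa]$, so $\tilde S(\zeta)>1$. The same holds if $|\zeta-1|<1-u_-$. Thus $\tilde u$ lies outside these two discs, and outside $D_\theta$ by Lemma 2.3. In particular $|\tilde u-u_+|\le2|\tilde u-\kappa|$, and (5) gives
$$|\tilde u-t|\ge c|\tilde u-u_+|,\qquad t\in[1,\kappa].\tag{6}$$

We also claim that
$$\min_\pm|\tilde u-u_\pm|\le3b.\tag{7}$$
If $\kappa\le a<u_+$, then $b^2\ge\rho^2-(a-\kappa)^2\ge(u_+-a)^2$, which gives (7). Suppose next that $(1+\kappa)/2\le a<\kappa$. Since $\tilde u$ lies outside the disc with diameter $(1,\kappa)$, we have $b\ge\kappa-a$. Hence $|\tilde u-u_+|\le2|\tilde u-\kappa|\le2\sqrt2\,b$. The case $a<(1+\kappa)/2$ is symmetric, with the disc centered at $1$ in place of the one centered at $\kappa$.

*Step 2: stability.* We have $R(u)=x=\tilde R(\tilde u)$ and $S(u)=1$. Therefore
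$$\delta(\tilde u)=R(\tilde u)-R(u)=(\tilde u-u)(\tilde u-\bar u)\int\frac1{\tilde u-t}\,\frac{d\nu(t)}{|u-t|^2}.$$
The last integral is an average of the numbers $1/(\tilde u-t)$, which have modulus at least $c$. They lie in a sector of opening at most $\pi/2$, because $\tilde u$ is outside the disc with diameter $(1,\kappa)$. So the average has modulus at least $c$. Since $|\tilde u-\bar u|\ge b$,
$$|\tilde u-u|\le C|\delta(\tilde u)|/b.\tag{8}$$

*Step 3: the quadrature error.* Use (3) with
$$g(t)=\frac{(1-1/t)B(t)}{(t-u_+)^2(t-u_-)^2}.$$
If $\tilde u$ is a pole of $g$, then $\delta(\tilde u)=0$. Otherwise, (5) and $|B(\tilde u)|\ge1$ give $1/|g(\tilde u)|\le C|\tilde u-u_+|^2|\tilde u-u_-|^2$. By (6) and $t-u_-\ge1-\alpha$,
$$\int\frac{|g(t)|}{|\tilde u-t|}\,d(H+\tilde H)\le\frac{CM\max_{[1,\kappa]}|B|}{|\tilde u-u_+|}.$$
With (7), these bounds give $|\delta(\tilde u)|\le CMb\max_{[1,\kappa]}|B|$. Now (8) yields
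$$|\tilde u-u|\le CM\max_{[1,\kappa]}|B|.\tag{9}$$
Since $x\in X$, Lemma 2.2 gives $|u|,|\tilde u|\ge c$, and the bound on the densities follows. $\square$

*Proof of Theorem 2.6.* **The case $r<1$.** Here $\rho\ge1+\sqrt\gamma-\kappa>0$, so $M\le C\theta$. The disc $D_\theta$ corresponds to the form
$$Q(s,t)=\gamma-(1-\theta)(1-s)(1-t)-\theta(1-s/\kappa)(1-t/\kappa).$$
The pseudo-hyperbolic diameter $k$ of $[1,\kappa]$ in $D_\theta$ therefore satisfies
$$1-k^2=\frac{Q(1,1)Q(\kappa,\kappa)}{Q(1,\kappa)^2}=\Big(1-\frac{\theta r^2}{\kappa^2}\Big)\big(1-(1-\theta)r^2\big).$$
It follows that $k^2\le r^2(1-(1-\kappa^{-2})\theta)$, and hence
$$\mu(k)\ge\mu(r)+\log(r/k)\ge\mu(r)+c\theta.$$
Take $B$ from Lemma 2.5 with $n=2J-6$. By Lemma 2.7, the error is at most
$$C\theta e^{-cn\theta}e^{-n\mu(r)}\le CJ^{-1}e^{-2\mu(r)J}.$$

**The case $r=1$.** For $1\le t<u$ we have
$$\frac{t^2}{(u-t)^2}-\frac1{(u-1)^2}=\frac{u(t-1)}{(u-t)(u-1)}\Big(\frac t{u-t}+\frac1{u-1}\Big)\ge\frac{t-1}{(u-t)^2}.$$
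Integrating at $u=u_+=1+\sqrt\gamma+\rho$ gives $\gamma M\le1-\gamma/(\sqrt\gamma+\rho)^2$. Thus $M\le C\rho$.

The map $w=(u-\kappa)/(u-\alpha)$ sends $D_*$ to the left half-plane. It sends $[1,\kappa]$ to $[-A,0]$, where $A=(\kappa-1)/(1-\alpha)$. Put
$$\sigma=\min\Big\{\frac\rho{\rho+\kappa-\alpha},\ \frac A2\Big\}.$$
Then $\rho\le C\sigma$. Outside $V$ we have $\operatorname{Re}w\ge0$ and $|w|\ge\sigma$.

Consider $h(w)=w(w+\sigma)/(w^2+\sigma^2)$. It satisfies $|h|\le1$ on the negative axis and $|h|\le1/4$ on $[-\sigma,0]$. It also satisfies $|h|\ge1$ outside $V$. Indeed, after scaling to $\sigma=1$ and writing $w=a+ib$,
$$|w(w+1)|^2-|w^2+1|^2=2a(|w|^2-a)+(|w|^2-1)+2b^2\ge0.$$

Let $m=\lceil5\sqrt J\rceil$ and $n=2J-6-2m$. Let $B_1$ be the product of degree $n$ from Lemma 2.5, for the disc $D_*$ and the interval on which $w\in[-A,-\sigma]$. This interval has pseudo-hyperbolic diameter $k=(A-\sigma)/(A+\sigma)$, so $1-k^2\ge\sigma/A$. Put $\ell=\log(16A/\sigma)$. Then $M\le Ce^{-\ell}$, and (4) gives $\mu(k)\ge\pi^2/(2\ell)$.

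Apply Lemma 2.7 to $B=B_1h^m$. The error is at most
$$C\exp\Big(-\ell-\frac{\pi^2n}{2\ell}\Big)+C4^{-m}\le Ce^{-\pi\sqrt{2n}}+C4^{-m}\le Ce^{-2\pi\sqrt J},$$
because $\sqrt{2n}=2\sqrt J-O(1)$ and $5\log4>2\pi$. $\square$

### 2.4 Lower bounds below and at the threshold

**Theorem 2.8 (Optimality for $r\le1$).** *The lower bounds in claims 1 and 2 of Theorem 1.1 hold.*

The idea is to test $H-\tilde H$ against the square of a Blaschke product that vanishes at the atoms of $\tilde H$. The following lemma bounds such tests by the error in the density.

**Lemma 2.9 (From densities to populations).** *Let $r\le1$. There is $\lambda_0>0$ such that the following holds for $0<\lambda\le\lambda_0$. Suppose that $H\in\mathcal P$ satisfies*
$$S(u)<1\quad\text{for }|u-1|\ge\sqrt\gamma+\lambda,\tag{10}$$
*and that $\tilde H\in\mathcal A_J$ satisfies $\|f-\tilde f\|_\infty\le\varepsilon$, where $0<\varepsilon\le\lambda^2/J$. Put*
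$$D=\{|u-1|<\sqrt\gamma+4\lambda\},\qquad u_*=1+\sqrt\gamma+5\lambda,$$
$$Y=[R(1-\sqrt\gamma-3\lambda),\ R(1+\sqrt\gamma+3\lambda)].$$
*Let $B$ be a real Blaschke product for $D$ whose zeros are the atoms of $\tilde H$ in $D$, each taken once. Then*
$$\int B^2d\nu\le C\varepsilon,\tag{11}$$
$$\int\frac{B(t)^2\,d\nu(t)}{(u_*-t)^2}\le C\varepsilon+C\varepsilon\log\frac1\varepsilon\int_Y\frac{dx}{|u_*-u(x)|^2}.\tag{12}$$

*Proof. Step 1: the two curves are close.* The densities have equal mass, so
$$\|f-\tilde f\|_1=2\int(f-\tilde f)_+\le2\varepsilon|X|.$$
Hence also $\|f-\tilde f\|_2\le C\varepsilon$. Put $\eta=\varepsilon^3$. On the line $\mathbb R+i\eta$, formula (1) gives
$$|v-\tilde v|\le C\varepsilon\log\frac1\varepsilon,\qquad|\operatorname{Im}(v-\tilde v)|\le\pi\gamma\varepsilon,\qquad\|v-\tilde v\|_{L^2}\le C\varepsilon.$$
The first bound comes from splitting the integral at distance one from $\operatorname{Re}z$. The second uses the Poisson kernel, and the third uses Plancherel's theorem.

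For $x\in Y$, condition (10) and Lemma 2.1 give $|u(x)-1|\le\sqrt\gamma+3\lambda$. By Lemma 2.2, $Y\subset[-C,C]$ and $|u(x+i\eta)-u(x)|\le C\varepsilon$. So $|v|\ge c$ and $|\tilde v|\ge|v|/2$ on $Y+i\eta$. It follows that
$$\sup_{Y+i\eta}|u-\tilde u|\le C\varepsilon\log\frac1\varepsilon,\qquad\int_Y|u-\tilde u|(x+i\eta)\,dx\le C\varepsilon.\tag{13}$$
If $\lambda_0$ is small, then $u(x+i\eta)$ and $\tilde u(x+i\eta)$ both lie within $\lambda/4$ of $u(x)$. In particular they lie in $D$.

*Step 2: choosing endpoints.* Let $Y_\pm\subset Y$ be the intervals on which $u(x)$ is real and $\pm(u(x)-1)\in[\sqrt\gamma+2\lambda,\sqrt\gamma+3\lambda]$. On $Y_\pm+i\eta$ we have $\operatorname{Im}u\le C\varepsilon$ and
$$\operatorname{Im}\tilde u=\frac{\operatorname{Im}\tilde v}{|\tilde v|^2}\le C(\operatorname{Im}u+\varepsilon)\le C\varepsilon.$$
As $x$ ranges over $Y_\pm$, the real part of $\tilde u(x+i\eta)$ covers an interval of length $\lambda/2$. We can therefore choose $x_\pm\in Y_\pm$ so that $\tilde u(x_\pm+i\eta)=a_\pm+ib_\pm$ satisfies
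$$\operatorname{dist}(a_\pm,\operatorname{supp}\tilde H)\ge\frac\lambda{4J}\ge b_\pm.\tag{14}$$
The last inequality uses $\varepsilon\le\lambda^2/J$ and the smallness of $\lambda_0$. The analogue of (14) for $u$ and $H$ holds at the same points $x_\pm$, because $\kappa\le1+\sqrt\gamma$.

*Step 3: a contour identity.* Let $\psi$ be bounded and analytic in $D$, and real on the real axis. Let $\Psi$ be its primitive with $\Psi(1)=0$. Let $\Gamma\subset D$ be the path that rises vertically from $a_-$, follows $\tilde u(x+i\eta)$ for $x_-\le x\le x_+$, and descends vertically to $a_+$. Cauchy's formula on $\Gamma$ and its mirror image gives
$$\operatorname{Im}\int_\Gamma\Psi\,\tilde R'\,du=\pi\int_{(a_-,a_+)}\psi\,d\tilde\nu.$$

By (14), on each vertical segment $\tilde S\le2\tilde S(a_\pm+ib_\pm)\le2$, so $|\tilde R'|\le3$. On such a segment write $\Psi=\Psi(a_\pm)+(\Psi-\Psi(a_\pm))$. The first term contributes $\eta|\Psi(a_\pm)|$ in absolute value to the imaginary part. The second contributes at most $3\|\psi\|_\infty b_\pm^2$. Thus
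$$\pi\int_{(a_-,a_+)}\psi\,d\tilde\nu=\operatorname{Im}\int_{x_-}^{x_+}\Psi(\tilde u(x+i\eta))\,dx+O(\|\psi\|_\infty\varepsilon^2).$$
The same identity holds for $H$, and there the interval contains all of $[1,\kappa]$. If $\psi$ vanishes at the atoms of $\tilde H$ in $D$, subtraction gives
$$\pi\int\psi\,d\nu\le\int_Y|\Psi(u(x+i\eta))-\Psi(\tilde u(x+i\eta))|\,dx+C\|\psi\|_\infty\varepsilon^2.$$

For $\psi=B^2$, the second bound in (13) gives (11). For $\psi(\zeta)=B(\zeta)^2/(u_*-\zeta)^2$, we have $\|\psi\|_\infty\varepsilon^2\le\varepsilon^2/\lambda^2\le\varepsilon$. Also $|u_*-u(x)|\ge2\lambda$, so $|\psi|\le2|u_*-u(x)|^{-2}$ within distance $\lambda/4$ of $u(x)$. The first bound in (13) now gives (12). $\square$

*Proof of Theorem 2.8.* **The case $r<1$.** Let $\lambda=C_1/J$. Take $\omega$ from Lemma 2.5, for the disc $D$ of Lemma 2.9 and the interval $[1,\kappa]$. Let $H$ consist of $\omega/J$ together with mass $1-1/J$ at $1$. For $|u-1|\ge\sqrt\gamma+\lambda$,
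$$S(u)\le\frac\gamma{(\sqrt\gamma+\lambda)^2}+\frac{\kappa^2}{(1-r)^2J}.$$
So (10) holds for a large constant $C_1$ and all large $J$.

The pseudo-hyperbolic diameter is $k=(\kappa-1)/(\sqrt\gamma+4\lambda)=r-O(1/J)$. Every real Blaschke product $B$ for $D$ of degree at most $J$ therefore satisfies
$$\int B^2d\nu\ge\frac\gamma Je^{-2J\mu(k)}\ge cJ^{-1}e^{-2\mu(r)J}.$$
If $c_1$ is small, an approximation with error at most $\varepsilon=c_1J^{-1}e^{-2\mu(r)J}$ would contradict (11).

**The case $r=1$.** Let $\lambda=e^{-\pi\sqrt J}$, so that $u_*=\kappa+5\lambda$. Take $\omega$ from Lemma 2.5, for $D$ and $[1,\kappa-\lambda]$. Let $H$ consist of the measure
$$c_0\lambda(u_*-t)^2\,d\omega(t),$$
whose mass is $m\le C\lambda$, together with mass $1-m$ at $1$. If $|u-1|\ge\sqrt\gamma+\lambda$, then $|u-t|\ge\kappa+\lambda-t\ge(u_*-t)/5$. Hence
$$S(u)\le\frac\gamma{(\sqrt\gamma+\lambda)^2}+25\gamma\kappa^2c_0\lambda,$$
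and (10) holds for a small constant $c_0$.

Now $k=(\sqrt\gamma-\lambda)/(\sqrt\gamma+4\lambda)$, so $1-k^2\le C\lambda$. By (4), $2J\mu(k)\le\pi\sqrt J+C$. The left side of (12) is thus at least
$$\gamma c_0\lambda e^{-2J\mu(k)}\ge ce^{-2\pi\sqrt J}.\tag{15}$$

To bound the right side, let $x\in Y$ and $u=u(x)$. Then
$$\frac{R(u_*)-x}{u_*-u}=1-\frac{(1-m)\gamma}{(u_*-1)(u-1)}-\gamma c_0\lambda\int t^2\,\frac{u_*-t}{u-t}\,d\omega(t).$$
We have $u\notin D_*$, and $u_*-t\le6(\kappa-t)$ on the support of $\omega$. So the last term is $O(\lambda)$ by (5). Also $|u-1|\ge c$ and $(u_*-1)(u-1)=\gamma+O(|u_*-u|+\lambda)$. Since $|u_*-u|\ge2\lambda$, we obtain
$$c\lambda^3\le R(u_*)-x\le C|u_*-u|^2,$$
where the first inequality is Lemma 2.2. Consequently
$$\int_Y\frac{dx}{|u_*-u(x)|^2}\le C\int_Y\frac{dx}{R(u_*)-x}\le C\sqrt J.$$
For $\varepsilon=c_1J^{-1}e^{-2\pi\sqrt J}$ with $c_1\le1$, the right side of (12) is at most $Cc_1(1+\log(1/c_1))e^{-2\pi\sqrt J}$. This contradicts (15) when $c_1$ is small. $\square$

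### 2.5 Above the threshold

Throughout this section $r>1$.

#### 2.5.1 The lower bound

**Theorem 2.10 (Optimality for $r>1$).** *We have $\liminf JE_J\ge\Delta/(2\pi^2\gamma)$.*

*Proof.* In the coordinates $y=1/u$ and $s=1/t$,
$$S=\gamma|y|^2\int\frac{dH}{|y-s|^2},\qquad\pi\gamma f(x)=|\operatorname{Im}y(x)|.$$
For the point mass at $1$, $S$ equals $S_0(y)=\gamma|y|^2/|1-y|^2$. This is less than one on $(1/\kappa,1/(1+\sqrt\gamma))$, an interval of length $\Delta$.

Fix a compact subinterval $I$ and numbers $0<\xi<\beta<1/\pi$. Divide $I$ into $J+1$ cells of length $d=|I|/(J+1)$, with midpoints $s_j$. Let $H$ have mass
$$\frac{\beta^2d^2(1-S_0(s_j))}{\gamma s_j^2}$$
at $t=1/s_j$. The remaining mass, which is $1-O(d)$, is placed at $1$.

Recall that $\sum_{j\in\mathbb Z}(j+\frac12)^{-2}=\pi^2$, and note that $(1-S_0(s))/s^2$ is Lipschitz on $I$. For large $J$, at each cell endpoint $y$,
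$$S\le S_0(y)+\pi^2\beta^2(1-S_0(y))+O(d\log(1/d))<1.$$
At $y=s_j+i\tau$ with $|\tau|\le\xi d$, on the other hand,
$$S\ge S_0(s_j)+\frac{\beta^2}{\xi^2}(1-S_0(s_j))-O(d)>1.$$

By Lemma 2.1, the curve $y(x)$ passes through the cell endpoints in monotone order. Between consecutive endpoints it crosses the line $\operatorname{Re}y=s_j$, necessarily with $|\operatorname{Im}y|>\xi d$. So at $2J+3$ successive points, $f$ alternates between zero and values above $h=\xi d/(\pi\gamma)$.

Suppose that $\tilde H\in\mathcal A_J$ and $\|f-\tilde f\|_\infty<h/2$. Then $\tilde f(x)=h/2$ has at least $2J+2$ solutions. At each solution $1/\tilde u(x)=a-i\tau$, with the same $\tau=\pi\gamma h/2$ and distinct values of $a$. If $\tilde H$ has masses $w_j$ at $1/\tilde s_j$, these values satisfy
$$\gamma\sum_j\frac{w_j(a^2+\tau^2)}{(a-\tilde s_j)^2+\tau^2}=1.$$
Clearing denominators gives a polynomial of degree at most $2J$ with leading coefficient $\gamma-1\ne0$. This is a contradiction.

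Hence $E_J\ge\xi|I|/(2\pi\gamma(J+1))$ for large $J$. Let $|I|\to\Delta$ and $\xi\to1/\pi$. $\square$

#### 2.5.2 The upper bound

**Theorem 2.11 (Accuracy for $r>1$).** *We have $\limsup JE_J\le13\Delta/\gamma$, with approximations in $\mathcal P\cap\mathcal A_J$.*

We interpolate where the curve comes close to $[1,\kappa]$, and match moments to handle the rest. Between the nodes, the error is controlled by convexity.

**Lemma 2.12 (Convexity of the level curves).** *Let $H\in\mathcal P$ and $0<\eta\le1$. The curve $x\mapsto u(x+i\eta)$ is a graph $\{a+ib(a):a\in\mathbb R\}$, traversed from left to right, where $b$ is smooth and $0<b\le C$. The function $q(a)=a^2+b(a)^2$ is convex. For every interval $I$ and $\beta>0$, the total variation of $\min(b,\beta)$ on $I$ is at most $\frac4\pi|I|+2\beta$.*

*Proof.* By (2), $S<1$ and $\operatorname{Re}R'>0$ on the curve. So $\operatorname{Re}u'>0$, and the first claim follows with Lemma 2.2.

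The curve is given by $S+\eta/b=1$, and the left side decreases in $b$. The epigraph of $q$ is therefore
$$\Big\{(a,q):\ q>a^2,\ \int\frac{d\nu(t)}{q-2at+t^2}+\frac\eta{\sqrt{q-a^2}}\le1\Big\}.$$
This is a sublevel set of a convex function, so $q$ is convex.

Put $\phi=\arctan b'$ and $\chi=\min(b,\beta)$. The inequality $q''\ge0$ says that $b\phi'\ge-1$, and hence $\chi\phi'\ge-1$. Since $s\arctan s\ge\frac\pi2|s|-1$ for real $s$, almost everywhere
$$(\chi\phi)'\ge\frac\pi2|\chi'|-2.$$
Integrate over $I$ and use $|\chi\phi|\le\pi\beta/2$. $\square$

*Proof of Theorem 2.11. Step 1: where nodes are needed.* Let
$$T=[1,\kappa]\setminus L=\{t\in[1,\kappa]:\ t\ge1+\sqrt\gamma\ \text{ or }\ t\le\kappa(1-\sqrt\gamma)\}.$$
Under $dt/t^2$, the first part has measure $\Delta$. If the second part is nonempty, then $\gamma<1$ and its measure is
$$1-\frac1{\kappa(1-\sqrt\gamma)}\le1-\frac{1+\sqrt\gamma}\kappa<2\Delta.$$
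We can thus fix finitely many closed intervals $T_i\subset[1/2,2\kappa]$, with left endpoints $\alpha_i$, that cover a neighborhood of $T$ and satisfy
$$\sum_i|T_i|/\alpha_i^2\le3\Delta.$$

By compactness, the following holds for all small $\beta\in(0,1)$: if $u\notin L$ and $\operatorname{dist}(u,[1,\kappa])<\beta$, then $\operatorname{Re}u\in\bigcup T_i$. Fix such a $\beta$. We let $\varepsilon\to0$ and use Lemma 2.12 with $\eta=\varepsilon^6$. All estimates are uniform in $H$, and $C$ does not depend on $\beta$.

*Step 2: the nodes.* For each $i$, let $I=[a',a'']$ be the smallest interval containing $\{a\in T_i:b(a)\le\beta\}$, omitting $i$ if this set is empty. Put $h=\pi\gamma\alpha_i^2\varepsilon/2$ and $\zeta=q'/2$.

The function $\zeta$ is nondecreasing. It satisfies $|\zeta|\le C$ on $I$, because $q$ is convex and $b\le C$. Convexity and $b(a')\le\beta$ show that, for $a\ge a'+\beta$,
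$$2\zeta(a)\ge\frac{q(a)-q(a')}{a-a'}\ge a+a'-\frac{\beta^2}{a-a'}\ge2a'.$$
Similarly $\zeta(a)\le a''$ for $a\le a''-\beta$. So $\zeta$ increases by at most $|I|$ on $I^\circ=[a'+\beta,a''-\beta]$.

Partition $I$ by taking the common refinement of the following subdivisions:

- on $I^\circ$, steps of at most $h$ in $a$ and at most $h$ in $\zeta$;
- on $I\setminus I^\circ$, steps of at most $h\sqrt\beta$ in $a$ and at most $h/\sqrt\beta$ in $\zeta$;
- on $I$, steps of at most $h$ in the total variation of $\min(b,2\beta)$.

Each cell has length at most $h$, and the product of its length and its increment of $\zeta$ is at most $h^2$. By Lemma 2.12, the number of cell endpoints is at most
$$\frac{(2+4/\pi)|T_i|+C\sqrt\beta}h+C.$$
Summing over $i$, the total number $N$ of endpoints $a_j$ satisfies
$$N\le\frac{6.26\,\Delta+C\sqrt\beta}{\gamma\varepsilon}+C.$$

Put $u_j=a_j+ib(a_j)$, $n=\lceil\varepsilon^{-1/2}\rceil$ and $J=2N+n$. Apply Lemma 2.4 with
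$$W(t)=\prod_j(t-u_j)^2(t-\bar u_j)^2.$$
Then $\tilde R=R$ and $\tilde R'=R'$ at each $u_j$. The moments of $H$ and $\tilde H$ also agree up to order $2n-1$.

*Step 3: the error.* Let $x\in X$ and $z=x+i\eta$. Write $u=u(z)=a+ib(a)$ and $\tilde u=\tilde u(z)=\tilde a+i\tilde b(\tilde a)$. Note that $u\notin L$.

Suppose first that $\operatorname{dist}(u,[1,\kappa])\ge\beta$. By Bernstein's theorem, polynomials in $t$ of degree $2n-1$ approximate $1/(u-t)$ on $[1,\kappa]$ to within $C_\beta e^{-c_\beta n}$. So $|\delta(u)|\le\eta/2$ for small $\varepsilon$. The point $\tilde R(u)=z-\delta(u)$ then lies in $\mathbb C^+$, and uniqueness gives $u=\tilde u(z-\delta(u))$. By Lemma 2.2, $|u-\tilde u|\le C\varepsilon^2$.

Otherwise $b(a)<\beta$, and $a$ lies in one of the cells. At each endpoint of this cell, the two level curves pass through the same point, at the same value of $x$, with the same tangent. So $\tilde a$ lies in the same cell.

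The convex functions $q$ and $\tilde q$ both lie between their common chord and their common endpoint tangents. They therefore differ by at most one quarter of the cell length times the increment of $q'$, which is at most $h^2/2$. This gives $|\tilde b(\tilde a)-b(\tilde a)|\le h/\sqrt2$. Once $h<\beta$, the third subdivision gives $|b(\tilde a)-b(a)|\le h$. Since also $|\tilde a-a|\le h$, we obtain $|u-\tilde u|\le2h$, and
$$|v(z)-\tilde v(z)|\le2h/\alpha_i^2=\pi\gamma\varepsilon.$$

By Lemma 2.2, passing from $z$ to $x$ changes $v$ and $\tilde v$ by at most $C\varepsilon^2$. In both cases we conclude that
$$|v(x)-\tilde v(x)|\le\pi\gamma\varepsilon+C\varepsilon^2,\qquad x\in X.\tag{16}$$
Thus $\|f-\tilde f\|_\infty\le\varepsilon+C\varepsilon^2$, and for small $\varepsilon$ we have used at most $(12.6\Delta+C\sqrt\beta)/(\gamma\varepsilon)$ atoms. Let $\varepsilon\to0$ and then $\beta\to0$. $\square$

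## 3 Applications

### 3.1 Non-atomic inputs

A solver for atomic PSDs can be applied to any $H\in\mathcal P$ after the quadrature of Lemma 2.4. Inverting Theorem 1.1 gives the number of atoms that this step needs in the worst case. The lower bounds apply to every other discretization as well.

**Corollary 3.1.** *Let $J(\varepsilon)=\min\{J:E_J\le\varepsilon\}$. As $\varepsilon\to0$,*
$$J(\varepsilon)=\begin{cases}\dfrac{\log(1/\varepsilon)-\log\log(1/\varepsilon)}{2\mu(r)}+O(1),&r<1,\\[3mm](1+o(1))\dfrac{\log^2(1/\varepsilon)}{4\pi^2},&r=1,\\[3mm]\Theta\Big(\dfrac\Delta{\gamma\varepsilon}\Big),&r>1.\end{cases}$$

The upper bounds also apply when $H$ is the spectrum of a $p\times p$ matrix, and they do not depend on $p$.

### 3.2 Moments and eigenvalue shrinkage

The same atoms reproduce other quantities used in statistics. One is the oracle shrinkage function $\mathfrak s_H(x)=|u(x)|^2/x$ of Ledoit and Péché [16].

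**Corollary 3.2.** *Let $\varepsilon_J$ equal $J^{-1}e^{-2\mu(r)J}$, $e^{-2\pi\sqrt J}$ or $J^{-1}$, according as $r<1$, $r=1$ or $r>1$. For large $J$ and each $H\in\mathcal P$, there is one $\tilde H\in\mathcal P\cap\mathcal A_J$ such that*
$$\sup_{f_H(x)>0}|\mathfrak s_H(x)-\mathfrak s_{\tilde H}(x)|\le C\varepsilon_J,\qquad\Big|\int g\,(f_H-f_{\tilde H})\Big|\le C\varepsilon_J\int_X|g|$$
*for all $g\in L^1(X)$.*

*Proof.* The first bound follows from (9), (16) and Lemma 2.2. The second follows from the uniform bound on the densities, both of which vanish outside $X$. $\square$

## 4 Related Work

### 4.1 Computing limit spectra

Our question comes from the restriction to atomic PSDs in [9], and we use the error criterion of that paper. Ledoit and Wolf [17] compute the ESD of an atomic PSD along the same curve $u(x)$. Olver and Nadakuditi [21] and Cortinovis and Ying [8] compute free convolutions by series expansions and contour integrals, with fast convergence for measures with regular densities. These works do not address best approximation over all populations.

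Kargin [15] bounds the change in the density of a free additive convolution by the Lévy distance between the inputs. His estimate holds at points of positive density that satisfy a nondegeneracy condition, with a constant that depends on the point and on the measures. Combined with quantization, an estimate of this kind gives an error $O(1/J)$ at such a point. It gives no control at edges or cusps, and no lower bound.

### 4.2 Finite mixtures

The closest analogue of our problem is approximation by finite Gaussian mixtures. Ghosal and van der Vaart [12] obtained upper bounds by moment matching. Ma, Wu and Yang [18] determined the required number of components up to constant factors. In that problem the density is linear in the mixing measure and the kernel is entire, so no bounded support leads to a polynomial rate.

### 4.3 Rational approximation

Gonchar [13] identified the exponential rate of best rational approximation to a fixed regular Markov function on a fixed set. Ganelius [11], Braess [6], and Beckermann, Bisch and Luce [4] give explicit bounds of this type. Lemmas 2.4 and 2.5 belong to that theory, and the first claim of Lemma 2.5 is a form of Zolotarev's problem. Root-exponential rates for sets that touch go back to Newman [20].

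Here the relevant set depends on the measure being approximated, and the error is measured after inverting $R$. The trade-off between the mass away from $t=1$ and the position of the curve produces both the factor $J^{-1}$ below the threshold and the constant $2\pi$ at the threshold.

### 4.4 Geometry of the curve

The exponent $1/3$ in Lemma 2.2 is due to Biane [5]. The convexity in Lemma 2.12 says that the region above each level curve is hyperbolically convex. The variation bound in that lemma is an elementary relative of Brown Flinn's length bound for hyperbolically convex sets [7].
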